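# Free addition of random matrices: a counterexample for quantum unique ergodicity and a short proof under permutation symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Baskerville, Keating, Mezzadri, Najnudel and Granziol asserts that if the eigenvectors of $X$ obey quantum unique ergodicity, then the spectrum of $X+D$ is described by free convolution. We show that this statement is false, even for deterministic $D$, so it has no proof at full strength. In our counterexample the eigenvalues, together with the squared eigenvector overlaps with any fixed direction, have exactly their GOE law. We then give a short, elementary proof of a corrected theorem. It adds one hypothesis, invariance under permutation of the coordinates, and removes two others.

## 1. Introduction

The spectrum of a sum $X+D$ of large symmetric matrices depends on the relative position of their eigenbases. When that position is Haar distributed, the limiting spectral measure is the free additive convolution $\mu_X\boxplus\mu_D$ [Voi91, PV00]. Matrices met in applications seldom have Haar eigenvectors, so one would like a weaker sufficient condition.

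Motivated by the Hessians of neural networks, the authors of [BKM+22] proposed quantum unique ergodicity (QUE), in the form proved for generalised Wigner matrices in [BY17]. It says that the overlaps of finitely many eigenvectors with a fixed direction are asymptotically independent Gaussians. Theorem 3.4 of [BKM+22] claims that QUE, with concentration of the eigenvalues, implies free addition. The argument given there uses the supersymmetric method.

**That theorem is false as stated.** Theorem 2.2 below gives a pair $X,D$ satisfying all its hypotheses for which the expected fourth spectral moment of $X+D$ tends, in even dimensions, to $7-128/(9\pi^2)$. Free convolution gives $7$. Block structure is a well-known obstruction to freeness [Shl96]. The point of the example is that such structure can be completely invisible to QUE and to the isotropic local law. We know of no earlier refutation.

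In its place we prove Theorem 3.3. For independent $X$ and $D$, free addition holds almost surely if $X$ obeys the local law and its distribution is unchanged by permuting coordinates. Gaussian overlaps, eigenvalue concentration and moment bounds are not needed. In particular, the original statement, read with its local law, becomes true once the coordinates of $D$ are relabelled at random. The proof checks the definition of freeness by Möbius inversion and Cauchy–Schwarz. The Haar case, which is an input in [BKM+22], comes out as a consequence.

The closest earlier work for this second result is that of Anderson and Farrell [AF14], who obtain freeness from delocalisation and invariance under *signed* permutations. We follow their strategy, and Lemma 3.2 is a variant of their Theorem 4.2 that needs no signs. Expansion over partitions is standard in Male's theory of traffics [Mal20], where permutation invariance alone gives freeness over the diagonal [ACD+21]. Entrywise conditions like ours, for powers of $X$, appear in [DSL22, WZF22]. Projecting out the constant vector, which here replaces the random signs, is called puncturing in [GJKP26].

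Section 2 states the hypotheses of [BKM+22] and gives the counterexample. Section 3 proves the corrected theorem and shows that neither its symmetry assumption nor its resolvent bound can be dropped. Section 4 collects the consequences.

**Notation.**

- $X$ and $D$ are sequences of real symmetric $N\times N$ matrices, and limits are taken as $N\to\infty$.
- $X$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$, unit eigenvectors $u_k$, empirical spectral measure $\hat\mu_X$ and resolvent $G(z)=(z-X)^{-1}$.
- $g_\mu(z)=\int(z-x)^{-1}d\mu(x)$, and $W_1$ is the Wasserstein distance.
- $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $M^\circ=M-(\operatorname{tr}M)I$, and $\|M\|_{HS}^2=\sum_{i,j}|M(i,j)|^2$.
- $[N]=\{1,\dots,N\}$, and $S^{d}$ is the unit sphere in $\mathbb R^{d+1}$.

## 2. Failure of spectral free addition under QUE

### 2.1. The hypotheses

Theorem 3.4 of [BKM+22] asserts that $\hat\mu_{X+D}\to\mu_X\boxplus\mu_D$ under the following conditions.

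**(H1) Limiting measures.** Almost surely, $\hat\mu_X$ and $\hat\mu_D$ converge weakly to deterministic probability measures $\mu_X$ and $\mu_D$.

**(H2) Isotropic local law.** For $\omega\in(0,1)$, $\xi,K>0$ and large $N$,
$$
\mathbb P\left(|v^TG(z)w-g_{\mu_X}(z)\,v^Tw|>N^\xi\Big(\frac1{N\eta}+\sqrt{\frac{|\operatorname{Im}g_{\mu_X}(z)|}{N\eta}}\Big)\right)\le N^{-K},
$$
uniformly in deterministic unit vectors $v,w$ and in $z=E+i\eta$ with $|E|\le\omega^{-1}$ and $N^{-1+\omega}\le\eta\le\omega^{-1}$.

**(H3) QUE.** There are sets $\mathbb T_N\subset[N]$ with $N-|\mathbb T_N|=o(N)$ such that, for every polynomial $P$ in $m$ variables, some $\epsilon>0$ and large $N$,
$$
\sup_{\|q\|=1}\ \sup_{I\subset\mathbb T_N,\,|I|=m}\left|\mathbb EP\big((N(q^Tu_k)^2)_{k\in I}\big)-\mathbb EP(\mathcal N_1^2,\dots,\mathcal N_m^2)\right|\le N^{-\epsilon}.
$$
Here the $\mathcal N_j$ are independent standard Gaussians.

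**(H4) Concentration.** $\mathbb P(W_1(\hat\mu_X,\mu_X)>\delta)\lesssim e^{-N^\tau f(\delta)}$ for some $\tau>0$ and some positive increasing $f$.

Conditions (H2) and (H3) are the premise and the conclusion of Assumption 2.3 in [BKM+22]. We have restored the factor $v^Tw$, which is missing from the local law as printed there. Our counterexample satisfies both conditions, so it applies whether or not (H2) is counted as a hypothesis. The proof in [BKM+22] also uses independence of $X$ and $D$, which holds because our $D$ is deterministic.

### 2.2. An intermediate result on random rotations

Let $N=2n\ge4$ and $D=I_n\oplus(-I_n)$. Let $\psi\in[0,\pi]$ be the polar angle of a uniform point of $S^n$. Thus $\cos\psi$ has density proportional to $(1-t^2)^{n/2-1}$, and $\mathbb E\cos^2\psi=1/(n+1)$. Let $O_1,\dots,O_4$ be Haar distributed on $O(n)$, independent of each other and of $\psi$. Define the orthogonal matrices
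$$
R=\begin{pmatrix}\cos\frac\psi2\,I_n&\sin\frac\psi2\,I_n\\ \sin\frac\psi2\,I_n&-\cos\frac\psi2\,I_n\end{pmatrix},\qquad U=(O_1\oplus O_2)\,R\,(O_3\oplus O_4).
\tag{2.1}
$$
The block diagonal factors commute with $D$, and
$$
RDR=\begin{pmatrix}\cos\psi\,I_n&\sin\psi\,I_n\\ \sin\psi\,I_n&-\cos\psi\,I_n\end{pmatrix}.
\tag{2.2}
$$
Formula (2.1) is a cosine–sine decomposition with all angles equal, so $U$ is far from Haar distributed. A single vector cannot detect this.

**Lemma 2.1.** *For every deterministic unit vector $q$, the vector $Uq$ is uniformly distributed on $S^{N-1}$.*

*Proof.* The law of $Uq$ is invariant under $O(n)\times O(n)$. The orbits of this group on $S^{N-1}$ are the level sets of $t(y)=y^TDy$. It therefore suffices to show that $t(Uq)$ has the same law as $t(y)$ for uniform $y$. For such $y$, the variable $(1+t(y))/2=\sum_{k\le n}y_k^2$ is $\mathrm{Beta}(n/2,n/2)$. Hence $t(y)$ has density proportional to $(1-t^2)^{n/2-1}$, the same as $\cos\psi$.

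Let $\alpha,\beta$ be the norms of the two halves of $q$. Then $(O_3\oplus O_4)q=(\alpha a,\beta b)$, where $a,b$ are uniform on $S^{n-1}$ and $a,b,\psi$ are independent. By (2.2),
$$
t(Uq)=(\alpha^2-\beta^2)\cos\psi+2\alpha\beta\sin\psi\;a^Tb
=\big\langle(\cos\psi,\ \sin\psi\,a),\ (\alpha^2-\beta^2,\ 2\alpha\beta\,b)\big\rangle .
$$
The first vector is uniform on $S^n$, and the second is a unit vector independent of it. Their inner product thus has the law of $\cos\psi$. ∎

### 2.3. The counterexample

Normalise the Gaussian Orthogonal Ensemble (GOE) to have entry variances $(1+\delta_{ij})/(N+1)$. Its limiting spectral measure is the semicircle law $\mu_{sc}$ on $[-2,2]$. Let $\Lambda$ be the diagonal matrix of ordered GOE eigenvalues, independent of $U$, and put
$$
X=U^T\Lambda U,\qquad D=I_n\oplus(-I_n).
$$
For odd $N=2n+1$, take $X$ from the GOE and $D=I_{n+1}\oplus(-I_n)$.

**Theorem 2.2.** *This pair satisfies (H1)–(H4) with $\mu_X=\mu_{sc}$, $\mu_D=\frac12(\delta_{-1}+\delta_1)$ and $\mathbb T_N=[N]$. Along even $N$,*
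$$
\mathbb E\operatorname{tr}(X+D)^4\to7-\frac{128}{9\pi^2},\qquad\text{whereas}\qquad\int x^4\,d(\mu_X\boxplus\mu_D)=7.
\tag{2.3}
$$
*Consequently $\hat\mu_{X+D}$ does not converge weakly to $\mu_X\boxplus\mu_D$, whether almost surely, in probability or in expectation.*

*Proof.* **The hypotheses.** A GOE matrix has the law of $O^T\Lambda O$ with $O$ Haar distributed and independent of $\Lambda$. By Lemma 2.1, for every fixed unit vector $q$,
$$
\big(\lambda_k,(q^Tu_k)^2\big)_{k\in[N]}\ \text{ has exactly the same law for }X\text{ as for the GOE.}
\tag{2.4}
$$
Each hypothesis now reduces to a standard property of the GOE.

For (H1) and (H4), put $W=W_1(\hat\mu_X,\mu_{sc})$. Wigner's theorem and $\mathbb E\operatorname{tr}X^2=1$ give $\mathbb EW\to0$. For the GOE, the Hoffman–Wielandt inequality makes $W$ a $\sqrt2/N$-Lipschitz function of independent standard Gaussians. Gaussian concentration then gives
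$$
\mathbb P(W>\mathbb EW+t)\le e^{-N^2t^2/4};
$$
see [AGZ10, Chapter 2] for these tools. So $W\to0$ almost surely and in $L^2$. Moreover $\mathbb P(W>\delta)\le e^{-N^2\delta^2/16}$ for $N\ge N_0(\delta)$. This gives (H4) with $\tau=2$, on taking $f(\delta)$ small enough to cover $N<N_0(\delta)$ as well.

The GOE satisfies (H2) by [BEK+14, Theorem 2.12]. Since $q^TG(z)q=\sum_k(q^Tu_k)^2/(z-\lambda_k)$, statement (2.4) transfers the case $v=w$ to $X$. Polarisation gives general $v,w$, at the cost of doubling the exceptional probability.

For (H3), write a standard Gaussian vector as its length times an independent uniform $y\in S^{N-1}$. For nonnegative integers $p_k$ with fixed sum $p$, this yields
$$
\mathbb E\prod_k(Ny_k^2)^{p_k}=\frac{N^p}{N(N+2)\cdots(N+2p-2)}\ \mathbb E\prod_k\mathcal N_k^{2p_k}.
\tag{2.5}
$$
Hence (H3) holds with error $O(1/N)$.

**The fourth moment.** Since $D^2=I$,
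$$
\operatorname{tr}(X+D)^4=\operatorname{tr}X^4+4\operatorname{tr}X^2+1+4\operatorname{tr}(X^3+X)D+2\operatorname{tr}XDXD.
\tag{2.6}
$$
The first three terms have total expectation tending to $2+4+1=7$. For a free pair with laws $\mu_X,\mu_D$ the last two terms vanish, which gives the second half of (2.3). For our pair, (2.4) shows that $\mathbb E(X^3+X)(i,i)$ does not depend on $i$. As $\operatorname{Tr}D=0$, the fourth term has expectation zero.

For the last term, $\operatorname{Tr}XDXD=\sum_{k,l}\lambda_k\lambda_lM(k,l)^2$, where by (2.2)
$$
M=UDU^T=\begin{pmatrix}\cos\psi\,I_n&\sin\psi\,O_1O_2^T\\ \sin\psi\,O_2O_1^T&-\cos\psi\,I_n\end{pmatrix}.
$$
The diagonal entries of $M$ and the entries of its off-diagonal blocks all have mean square $1/(n+1)$. The other entries vanish. With $m_-=N^{-1}\sum_{k\le n}\lambda_k$ and $m_+=N^{-1}\sum_{k>n}\lambda_k$, it follows that
$$
\mathbb E\operatorname{tr}XDXD=\frac{1}{n+1}+\frac{2N}{n+1}\,\mathbb E[m_-m_+].
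$$
Now $\int_0^2x\,d\mu_{sc}=4/(3\pi)$, and $W_1$ is the $L^1$ distance between quantile functions. Hence $|m_\pm\mp4/(3\pi)|\le W$, which tends to zero in $L^2$. Therefore $\mathbb E\operatorname{tr}XDXD\to-64/(9\pi^2)$, proving (2.3).

Each of the three modes of convergence would imply $\mathbb E\hat\mu_{X+D}\to\mu_X\boxplus\mu_D$ weakly. The fourth moment is weakly lower semicontinuous, so this would give $7\le7-128/(9\pi^2)$, a contradiction. ∎

**Remark 2.3.** By (2.4), no strengthening of the error in (H3) or (H4) that is valid for the GOE can rescue the claim. Neither can letting $|I|$ grow, or assuming the eigenvectors independent of the eigenvalues.

**Remark 2.4.** One failing step in [BKM+22] is its Lemma 3.3, whose proof replaces a difference of expectations of products by a product of differences of expectations. For a single vector and $\Lambda=I$, that lemma says that $1-\mathbb E(\|g\|^2/N)^l$, with $g$ a standard Gaussian vector, is the $l$-th power of a number independent of $l$. But this quantity is $0$ for $l=1$ and $-2/N$ for $l=2$.

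## 3. Spectral free addition from permutation symmetry

### 3.1. Intermediate results on symmetric sums

The first lemma is a known form of the generalised Hölder inequality; compare [Fin92].

**Lemma 3.1.** *Let $h_1,\dots,h_m\ge0$ be functions, each of some of the variables $x_1,\dots,x_s\in[N]$. Suppose that every variable occurs in at least two of them. Then*
$$
\sum_{x_1,\dots,x_s}\ \prod_rh_r\le\prod_r\|h_r\|_2,
$$
*where $\|h_r\|_2$ is the $\ell^2$ norm over the variables of $h_r$.*

*Proof.* Sum over $x_s$ first. Apply Cauchy–Schwarz to two of the factors containing $x_s$, and $\|\cdot\|_\infty\le\|\cdot\|_2$ to any others containing it. This replaces each such factor by its $\ell^2$ norm in $x_s$. One variable has been removed and no $\|h_r\|_2$ has changed, so induction on $s$ finishes the proof. ∎

**Lemma 3.2.** *Let $F:[N]^{2m}\to\mathbb C$ satisfy $F(\sigma(i_1),\dots,\sigma(i_{2m}))=F(i_1,\dots,i_{2m})$ for every permutation $\sigma$ of $[N]$. Let $B_1,\dots,B_m$ be complex $N\times N$ matrices whose traces, row sums and column sums all vanish. Then*
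$$
\Big|\sum_{\mathbf i\in[N]^{2m}}F(\mathbf i)\prod_{r=1}^mB_r(i_{2r-1},i_{2r})\Big|\le C_m\|F\|_\infty\prod_{r=1}^m\|B_r\|_{HS},
$$
*where $C_m$ depends only on $m$.*

*Proof.* The value $F(\mathbf i)$ depends only on the partition of $[2m]$ that records which indices are equal. Assign the value zero to partitions that do not occur. Möbius inversion on the finite lattice of partitions of $[2m]$ gives
$$
F(\mathbf i)=\sum_\pi c_\pi\,\mathbb 1\{\mathbf i\text{ is constant on each block of }\pi\},\qquad\sum_\pi|c_\pi|\le C_m\|F\|_\infty .
$$
For each $\pi$ we must sum $\prod_rB_r(i_{2r-1},i_{2r})$ over one unrestricted variable per block.

Suppose that some variable occurs in only one factor $B_r$. Summing over it produces a row sum, a column sum or the trace of $B_r$, so the whole sum is zero. Otherwise Lemma 3.1 applies to the factors $|B_r(x,y)|$ or $|B_r(x,x)|$, each of which has $\ell^2$ norm at most $\|B_r\|_{HS}$. ∎

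### 3.2. Main result

**Theorem 3.3.** *Suppose that $X,D$ satisfy (H1) and the following two conditions.*

**(S)** *For every permutation matrix $\Pi$, the pair $(\Pi X\Pi^T,D)$ has the same law as $(X,D)$.*

**(L)** *There is a nonempty open subset $\Omega$ of the upper half-plane such that, for each $z\in\Omega$ and $\xi>0$, almost surely*
$$
\max_{i,j}|G(z)^\circ(i,j)|\le N^{-1/2+\xi}\quad\text{for all large }N.
$$

*Then $\hat\mu_{X+D}\to\mu_X\boxplus\mu_D$ weakly, almost surely.*

**Remark 3.4.** Condition (S) holds whenever $X$ is permutation invariant in law and $D$ is deterministic or independent of $X$.

Condition (L) follows from (H2). At fixed $z$, the error in (H2) is $O(N^{-1/2+\xi})$. Take $v,w$ to be coordinate vectors and $K=4$, then use a union bound and Borel–Cantelli. Averaging the diagonal entries allows $g_{\mu_X}(z)$ to be replaced by $\operatorname{tr}G(z)$.

*Proof of Theorem 3.3.* **Step 1: alternating products.** We show that for $k\ge1$ and $f_r,h_r\in C_0(\mathbb R)$,
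$$
\operatorname{tr}\big[f_1(X)^\circ h_1(D)^\circ\cdots f_k(X)^\circ h_k(D)^\circ\big]\to0\quad\text{almost surely.}
\tag{3.1}
$$
The left side is multilinear and bounded by $4^k\prod_r\|f_r\|_\infty\|h_r\|_\infty$. The functions $(z-x)^{-1}$, with $z$ or $\bar z$ in $\Omega$, span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite complex measure annihilating them has, by analyticity, zero Stieltjes transform off the real line, and so is zero. We may therefore assume that $f_r(X)^\circ$ is $A_r=G(z_r)^\circ$ for such points $z_r$, and that $\|h_r\|_\infty\le1$.

Next we remove the row and column sums of $h_r(D)^\circ$. Let $P$ be the orthogonal projection onto $(1,\dots,1)^\perp$, and set
$$
B_r=P\,(h_r(D)-c_rI)\,P,\qquad c_r=\frac{\operatorname{Tr}Ph_r(D)}{N-1}=\operatorname{tr}h_r(D)+O(1/N).
$$
The trace, row sums and column sums of $B_r$ vanish, and $\|B_r\|\le2$. The difference $B_r-h_r(D)^\circ$ is a bounded matrix of rank at most two plus $O(1/N)I$. Since $\|A_r\|\le2/|\operatorname{Im}z_r|$, the left side of (3.1) equals $T/N+O(1/N)$, where
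$$
T=\operatorname{Tr}(A_1B_1\cdots A_kB_k).
$$

Put $\xi=1/(4k)$, and let $\mathcal E_N$ be the event that all entries of $A_1,\dots,A_k$ have modulus at most $N^{-1/2+\xi}$. Writing $B_{k+r}=\overline{B_r}$ and expanding $T\overline T$, we get
$$
\mathbb E\big[\mathbb 1_{\mathcal E_N}|T|^2\,\big|\,D\big]=\sum_{\mathbf i\in[N]^{4k}}F(\mathbf i)\prod_{r=1}^{2k}B_r(i_{2r-1},i_{2r}).
$$
Here $F(\mathbf i)$ is the conditional expectation of $\mathbb 1_{\mathcal E_N}$ times a product of $2k$ entries of the matrices $A_r$ and $\overline{A_r}$. Thus $\|F\|_\infty\le N^{-k+1/2}$. Relabelling the coordinates of $X$ preserves $\mathcal E_N$, so (S) gives $F$ the invariance required in Lemma 3.2. As $\|B_r\|_{HS}\le2\sqrt N$, that lemma yields
$$
\mathbb E\big[\mathbb 1_{\mathcal E_N}|T/N|^2\big]\le C_{2k}\,N^{-2}\,N^{-k+1/2}\,(2\sqrt N)^{2k}=O(N^{-3/2}).
$$
This is summable, so $\mathbb 1_{\mathcal E_N}T/N\to0$ almost surely. By (L) and $G(\bar z)=\overline{G(z)}$, almost surely $\mathcal E_N$ holds for all large $N$. This proves (3.1).

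**Step 2: bounded summands.** Fix a real $f\in C_0(\mathbb R)$, and put $X'=f(X)$ and $D'=f(D)$. Let $x,d$ be a free pair whose laws are the push-forwards $f_*\mu_X$ and $f_*\mu_D$. We claim that, almost surely, the normalised trace of every word in $X',D'$ tends to the trace of the same word in $x,d$.

For pure powers this follows from (H1). Any other word is, up to cyclic rotation, of the form $X'^{a_1}D'^{b_1}\cdots X'^{a_k}D'^{b_k}$ with positive exponents. Apply (3.1) with $f_r=f^{a_r}$ and $h_r=f^{b_r}$, and multiply out. This expresses the trace of the word as a polynomial in the traces of shorter words, plus $o(1)$. By the definition of freeness, $x,d$ satisfy the same identity exactly. The claim follows by induction on the length.

Since $X'+D'$ is uniformly bounded, convergence of moments gives $\hat\mu_{X'+D'}\to f_*\mu_X\boxplus f_*\mu_D$ almost surely.

**Step 3: truncation.** For each positive integer $L$, take $f=f_L$ with $f_L(x)=x$ on $[-L,L]$. By interlacing, the Lévy distance between $\hat\mu_{X+D}$ and $\hat\mu_{X'+D'}$ is at most
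$$
N^{-1}\big(\operatorname{rank}(X-X')+\operatorname{rank}(D-D')\big).
$$
By (H1), its upper limit is at most $\mu_X(|x|\ge L)+\mu_D(|x|\ge L)$, which tends to zero as $L\to\infty$. Free convolution is jointly weakly continuous on probability measures on $\mathbb R$ [BV93]. Hence $(f_L)_*\mu_X\boxplus(f_L)_*\mu_D\to\mu_X\boxplus\mu_D$, and the theorem follows. ∎

**Corollary 3.5.** *Let $X,D$ satisfy (H1) and (H2), and let $\Pi$ be a uniformly random permutation matrix independent of $(X,D)$. Then $\hat\mu_{X+\Pi^TD\Pi}\to\mu_X\boxplus\mu_D$ weakly, almost surely.*

*Proof.* The pair $(\Pi X\Pi^T,D)$ satisfies (H1) and (S), and it satisfies (L) by Remark 3.4. Its sum is conjugate to $X+\Pi^TD\Pi$. ∎

### 3.3. Examples and the role of the hypotheses

Theorem 3.3 applies to the following $X$, with any independent $D$ such that (H1) holds.

- **Wigner and sample covariance matrices** built from i.i.d. centred entries with all moments finite, the latter with a limiting aspect ratio in $(0,\infty)$. Condition (S) is immediate. For $z$ near $i$, Theorems 2.12 and 2.4 of [BEK+14] place the resolvent entrywise within $N^{-1/2+\xi}$ of a scalar matrix, with probability at least $1-N^{-K}$. This gives (L).
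- **Orthogonally invariant matrices.** Given the eigenvalues, $q^TG(z)q$ is a $2/\operatorname{Im}z$-Lipschitz function of a uniform point of $S^{N-1}$, with mean $\operatorname{tr}G(z)$. Concentration on the sphere and polarisation give (L).

These cases of free addition are classical. They account for all the numerical tests in Section 3.3 of [BKM+22]. In each test one summand is of the first kind once the mean of its entries is removed, and that is a perturbation of rank at most two.

Theorem 2.2 shows that (S) cannot be dropped. The next result shows that (L) cannot be replaced by QUE.

**Proposition 3.6.** *Conditions (H1), (H3), (H4) and (S) together do not imply free addition.*

*Proof.* Let $N=2n$ and $D=I_n\oplus(-I_n)$. Let $X$ be the adjacency matrix of a uniformly random perfect matching of $[N]$, with independent uniform signs on its edges. Then $\hat\mu_X=\hat\mu_D=\frac12(\delta_{-1}+\delta_1)$, so (H1), (H4) and (S) hold.

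Choose independent Haar bases in the two eigenspaces of $X$. For a unit vector $q$, the variable $t=q^TXq$ satisfies $|t|\le1$ and
$$
\mathbb Et^2=\frac4{N-1}\sum_{i<j}q_i^2q_j^2\le\frac2{N-1}.
$$
The vector $(q^Tu_k)_k$ has the law of $\big(\sqrt{(1-t)/2}\,a,\ \sqrt{(1+t)/2}\,b\big)$, where $a,b$ are uniform on $S^{n-1}$ and $a,b,t$ are independent. Formula (2.5) in dimension $n$ then gives (H3) with error $O(N^{-1/2})$.

However, $X+D$ is a direct sum of symmetric $2\times2$ blocks with entries $\pm1$, so its spectrum lies in $\{0,\pm\sqrt2,\pm2\}$. The measure $\mu_X\boxplus\mu_D$ is the arcsine law on $[-2,2]$, which has no atoms. ∎

## 4. Conclusion

QUE and the isotropic local law test a matrix against one direction at a time. Lemma 2.1 shows that such tests can give exactly the Haar answer while free addition fails at the fourth moment. Theorem 3.4 of [BKM+22] therefore needs a further hypothesis. Given the local law, permutation symmetry is enough, and the proof then rests on the single estimate of Lemma 3.2.

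The outlier formula in Section 2.3 of [BKM+22] is derived from their Theorem 3.4, so that derivation also needs an additional assumption when the true Hessian has rank proportional to $N$. Our results concern only the limiting spectral measure. We make no claim about outliers, or about whether the Hessian noise of a real network satisfies (S).
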